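# How Many Uploads Can Free Gradient-Norm Reports Save in Non-Convex Federated Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In norm-based client sampling, every client reports the sum of its squared gradient norms over L local steps of size η, and only model uploads are charged. We bound what any server can gain from these free reports when (η, L) is fixed, gradients are exact, uploads are linear combinations of local models, and the dimension is large. The N local losses are β-smooth and ρ-weakly convex with no global gradient bound, the initial gap is Δ, and the target gradient norm ε is small. For L = 1, we show that Θ(ρΔ/ε²) upload rounds are necessary and sufficient, whatever β is. The algorithm uses polynomially many reports, while the lower bound allows exponentially many in the dimension. Longer reports can be less useful. If N ≥ 3, η ≤ 1/β, and ηL ≥ log₂(β/ρ)/ρ, then Ω(√(ρβ)Δ/ε²) upload rounds are needed, a rate attainable up to logarithms with no reports. For general smooth losses, Θ(√N βΔ/ε²) uploads are optimal for every fixed (η, L).**

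## I. Introduction

In Federated Learning (FL), a server trains a model from updates computed by its clients [2]. Over wireless links these uploads are expensive, so the server must decide which ones to request. Sampling by reported norms was proposed in [3], and sampling was combined with power control in [4]. The PCSPA algorithm of Xu et al. [1] joins the two ideas. In each round, all clients train locally and report a gradient-norm statistic on a control channel. The time that PCSPA optimizes counts only the subsequent uploads, and its convergence bound requires order ε⁻⁴ rounds to reach gradient norm ε. We ask how far the upload cost can fall if the server makes the best possible use of the same reports.

Several lower bounds are known without such reports. Smooth non-convex optimization needs Ω(βΔ/ε²) queries [5], and weakly convex losses were treated for linear-span methods in [6]. For N individually smooth components, a recent work [7] proved the bound Ω(√N βΔ/ε²), which matches PAGE [8]. Communication rounds for convex losses were bounded in [9]. However, these results charge for every interaction with a local loss. They do not cover a server that probes every client many times between uploads.

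Such probes can be very informative. A C² convex function that is bounded below is determined, up to a constant, by the norm of its gradient [10], and this determination is stable when a minimizer exists [11]. For coercive non-convex functions, it suffices to know in addition the values at critical points [12]. However, these results do not say how many gradient vectors must supplement the norms when convexity fails.

Our contributions are as follows. They concern the exact-gradient model of Section II, and the lower bounds require high dimension and small ε.

- We construct quadratic losses whose reports are exactly independent of a hidden rotation. Chaining them shows that Ω(ρΔ/ε²) upload rounds and Ω(√N ρΔ/ε²) uploads are necessary for every fixed (η, L). Thus the rate in [7] survives exponentially many free reports and arbitrarily many local steps.
- For N ≥ 3 and η ≤ 1/β, we show that the lower bound on upload rounds grows exponentially with ηρL until it reaches the report-free rate √(ρβ)Δ/ε².
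- For L = 1, we give an algorithm with O(ρΔ/ε²) upload rounds and polynomially many reports. This is optimal, and it improves on every report-free method by a factor of order √(β/ρ) when N ≥ 3.

Section II defines the model and proves the lower bounds. Section III develops the algorithm. Section IV compares the results with existing benchmarks, and Section V concludes.

## II. FL with Free Norm Reports

The global loss is $f=\sum_{n=1}^N p_nf_n$ on $\mathbb R^d$, where the weights $p_n>0$ sum to one. The server *succeeds* if it outputs a point $w$ with $\|\nabla f(w)\|\le\epsilon$.

Let $\mathcal T_{n,\eta}(w)=w-\eta\nabla f_n(w)$. As in [1], the parameters $\eta>0$ and $L\ge1$ are fixed in advance, and the report of client $n$ at $w$ is

$$G_n(w)=\sum_{i=0}^{L-1}\big\|\nabla f_n(\mathcal T_{n,\eta}^{\,i}(w))\big\|^2. \tag{1}$$

In round $t$, the server broadcasts any point $w_t$ and receives all reports $G_n(w_t)$ exactly. It then issues a possibly empty list of upload requests, all at once. An *upload* by client $n$ is a linear combination of local models $\mathcal T_{n,\eta'}^{\,i}(w_{t'})$ with $t'\le t$. The server chooses the coefficients, the step sizes $\eta'$, and the step counts $i\ge0$. This covers local models, gradients, and gradient differences.

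A round with at least one request is an *upload round*. A *$(T,U)$-algorithm*, with $T,U\ge2$, is any randomized server that uses at most $T$ rounds and $U$ uploads. PCSPA with full-batch gradients is an example.

**Assumption 1** (Smoothness)**.** *Each $\nabla f_n$ is $\beta$-Lipschitz.*

**Assumption 2** (Weak convexity)**.** *Each $f_n+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le\beta$.*

**Remark 1.** *For $\rho=\beta$, Assumption 2 follows from Assumption 1. This case therefore covers all smooth losses.*

**Assumption 3** (Initial gap)**.** *$f(0)-\inf f\le\Delta$.*

In the next two theorems, $p_n=1/N$ and $c>0$ is a universal constant. We require

$$d\ge d_0\,U\log(TU), \tag{2}$$

where $d_0$ depends only on $N$, $\beta/\rho$, and $\rho\Delta/\epsilon^2$. For fixed $U$, this allows $T$ to be exponential in $d$.

**Theorem 1.** *Fix any $(\eta,L)$ and an integer $1\le k\le N/2$. Suppose that $K=\lfloor c\rho\Delta/(\sqrt k\,\epsilon^2)\rfloor\ge1$ and that (2) holds. There is a distribution of losses satisfying Assumptions 1–3 on which every $(T,U)$-algorithm with fewer than $K$ upload rounds, or with at most $kK/2$ uploads, succeeds with probability at most $1/10$.*

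**Theorem 2.** *Let $N\ge3$, $\eta\le1/\beta$, and $\kappa=\min\{\beta/\rho,(1+\eta\rho)^L\}$. Suppose that $K=\lfloor c\rho\Delta/\epsilon^2\rfloor\ge1$ and that (2) holds. There is a distribution of losses satisfying Assumptions 1–3 on which every $(T,U)$-algorithm with fewer than $\sqrt\kappa\,K$ upload rounds succeeds with probability at most $1/10$.*

We prove the two theorems together. Flat gates and random hidden directions come from [5], [16]. Spreading each stage over many clients follows [7], and splitting a chain into odd and even links follows [9]. The new ingredient is a link that the reports cannot see.

### A. Links with Uninformative Reports

Let $P(t)=t^2\sum_{i<L}(1-\eta t)^{2i}$ and fix $\lambda>0$. The function $t\mapsto P(-t)$ increases strictly from zero on $[0,\infty)$, and $P(-\lambda)\ge P(\lambda)$. Hence a unique $\mu\in(0,\lambda]$ satisfies $P(-\mu)=P(\lambda)$. Put $\alpha=(\lambda+\mu)/2\in[\lambda/2,\lambda]$. For an orthogonal $D\times D$ matrix $Q$, define the *link*

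$$\ell_Q(y,x)=\frac\alpha2\|x-Qy\|^2-\frac\mu2\big(\|x\|^2+\|y\|^2\big).$$

**Lemma 1.** *Suppose $f_n$ is a sum of links on known, disjoint pairs of coordinate blocks. Then $f_n$ is $\lambda$-smooth and $\mu$-weakly convex, and $G_n$ does not depend on the matrices. Each upload is determined by the products $Qy$ and $Q^\top x$ for one pair $(y,x)$ per link, and the server knows these pairs when it makes the request.*

*Proof.* Let $\Pi$ project onto the blocks used. The Hessian is $(\alpha-\mu)\Pi-\alpha\Sigma$, where $\Sigma(y,x)=(Q^\top x,Qy)$ on each pair and $\Sigma^2=\Pi$. Its eigenvalues on these blocks are $\lambda$ and $-\mu$. Therefore

$$G_n(w)=w^\top P(\nabla^2f_n)\,w=P(\lambda)\|\Pi w\|^2.$$

Every polynomial in the Hessian is a known combination of $I$, $\Pi$, and $\Sigma$. An upload thus has the form $w'+\Sigma w''$ with $w',w''$ known. □

### B. The Global Loss

We use $K$ stages with variables $z_1,\dots,z_K$. Stage $j$ has an input block $y_j\in\mathbb R^D$, an output block $x_j$, a uniform unit vector $a_j\in\mathbb R^D$, and Haar orthogonal matrices $Q_{j,i}$. All these random objects are independent. Omitting the index $j$, we define an isometry $M$ and a quadratic form $E$ in one of two ways.

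- **Parallel stage (Theorem 1).** Let $x=(x^1,\dots,x^k)\in\mathbb R^{kD}$ and $My=k^{-1/2}(Q_1y,\dots,Q_ky)$. Set
$$2E=\|x\|^2+\|y\|^2+\|x-My\|^2. \tag{3}$$
- **Series stage (Theorem 2).** Let $x\in\mathbb R^D$, add blocks $v_0,\dots,v_m\in\mathbb R^D$, and put $M=Q_m\cdots Q_1$ and $\bar m=m+2$. Let $h_0=v_0-y/\sqrt{\bar m}$, $h_{m+1}=x/\sqrt{\bar m}-v_m$, and $h_i=v_i-Q_iv_{i-1}$ for $1\le i\le m$. Set
$$2E=\|x\|^2+\|y\|^2+\bar m^2\sum_{i=0}^{m+1}\|h_i\|^2. \tag{4}$$

After rotation to a common frame, the only constraint on the $h_i$ is that they sum to $(x-My)/\sqrt{\bar m}$. Minimizing (4) over the $v_i$ therefore gives (3). In both cases, the minimizer $z^*$ of $E-3\langle a,y\rangle$ has $y^*=2a$ and $x^*=Ma$.

In a series stage, $\|v_i\|\le\|y\|/\sqrt{\bar m}+\sum_l\|h_l\|$, so $\sum_i\|v_i\|^2\le4E$. Writing $\|z\|_E^2=2E(z)$, both stages satisfy

$$\max\{\|x\|,\|y\|,\|z\|/2\}\le\|z\|_E. \tag{5}$$

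Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. Fix a smooth $\phi:\mathbb R\to[0,42]$ with $0\le\phi'\le3$, $\phi'=3$ on $[-6,6]$, and $\phi'=0$ outside $[-7,7]$. With $\psi_0\equiv1$ and $\psi_j=\chi(\|x_j-M_ja_j\|)$, define

$$\Psi_j=\sum_{l=1}^j\psi_{l-1}\,\phi(\langle a_l,y_l\rangle),\qquad F=\sum_{j=1}^KE_j(z_j)-\Psi_K.$$

The terms of $\Psi_K$ use disjoint variables, so $\Psi_K$ is $C_0$-smooth for a universal $C_0\ge1$. Also, $F(0)-\inf F\le42K$.

**Lemma 2.** *If $\|\nabla F(z)\|\le1/8$, then $\|x_j-M_ja_j\|\le1/4$ for all $j$.*

*Proof.* By induction, assume $\psi_{j-1}=1$, and let $e=z_j-z_j^*$. Since $\phi\ge0$ and $\chi'\le0$, the term containing $\psi_j$ contributes a nonnegative amount to $\langle\nabla_{z_j}F,e\rangle$. By (5),

$$\tfrac14\|e\|_E\ge\langle\nabla_{z_j}F,e\rangle\ge\|e\|_E^2-\big(3-\phi'(\langle a_j,y_j\rangle)\big)\|e\|_E.$$

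This gives $\|e\|_E\le13/4$, so $|\langle a_j,y_j\rangle|<6$ and $\phi'=3$. The same inequality now gives $\|e\|_E\le1/4$, and hence $\psi_j=1$. □

For a parameter $\nu>0$, set $s=8\epsilon/\nu$ and $f(w)=\nu s^2F(w/s)$. The initial gap is at most $2688K\epsilon^2/\nu$. By Lemma 2, the last output block of any successful point $w$ satisfies

$$\|x_K/s-M_Ka_K\|\le1/4. \tag{6}$$

### C. The Local Losses

Some clients form *relay groups* and hold only links. Let $\theta$ be the fraction of clients in each group. The remaining *gate clients* share the unique loss that makes the average equal to $f$.

*Parallel case.* Take $\lambda=\rho/(4+C_0)$ and $k$ groups of $\lfloor N/(2k)\rfloor$ clients. Group $i$ holds $\sum_j\ell_{Q_{j,i}}(y_j,x_j^i)$. Set

$$\nu=\theta\alpha\sqrt k\in\big[\lambda/(8\sqrt k),\ \lambda/(2\sqrt k)\big].$$

The relays then supply exactly the cross terms $-\nu\langle x_j,M_jy_j\rangle$ of $f$. The gate loss is a known combination of the $\|x_j\|^2$, the $\|y_j\|^2$, and $\Psi_K(w/s)$. At least half of the clients are gates, so its smoothness constant is at most $2(\nu(3+C_0)+\lambda/2)\le\rho$. Thus all local losses are $\rho$-smooth.

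*Series case.* Take $\lambda=\rho\kappa/6$, $m=\lceil\sqrt{C_0\kappa}\,\rceil$, and two groups of $\lfloor N/3\rfloor$ clients. One group holds the links $\ell_{Q_{j,i}}(v_{j,i-1},v_{j,i})$ with $i$ odd, and the other holds those with $i$ even.

We check that $\mu\le\rho$. This is immediate if $\lambda\le\rho$. Otherwise $(1+\eta\rho)^L>6$, and $\eta\lambda\le1$ gives

$$P(\lambda)\le\frac\lambda\eta\le\frac\rho\eta\big((1+\eta\rho)^L-1\big)=\rho^2\sum_{i<L}(1+\eta\rho)^i\le P(-\rho).$$

Set $\nu=\theta\alpha/\bar m^2\ge\rho/(1152C_0)$. The gate loss is the factor $\theta/(1-2\theta)\le1$ times

$$\sum_j\Big[\frac{\alpha(\|x_j\|^2+\|y_j\|^2)}{2\bar m^2}+\frac\alpha2\big(\|h_{j,0}\|^2+\|h_{j,m+1}\|^2\big)+\frac\mu2\sum_{i=1}^m\big(\|v_{j,i-1}\|^2+\|v_{j,i}\|^2\big)\Big]-\frac{\alpha s^2}{\bar m^2}\Psi_K(w/s).$$

Its quadratic part is known, convex, and $5\lambda$-smooth. Its last term is $(\rho/6)$-smooth. Since $\rho/6\le\lambda\le\beta/6$, Assumptions 1 and 2 hold.

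In both cases, Assumption 3 holds when $c$ is small enough.

### D. Proof of Theorems 1 and 2

*Phases.* Divide the execution into consecutive phases. In the parallel case, a phase ends after the first round in which its upload count exceeds $k/2$. In the series case, it ends after its $m$-th upload round. Treat the output as one more broadcast. Under the hypotheses of either theorem, every broadcast belongs to a phase $j\le K$.

For a point $w$, let $W_l(w)$ be the span of $x_l$ in the parallel case, and the span of $x_l$ and $v_{l,m}$ in the series case. Call a broadcast in phase $j$ *safe* if

$$\operatorname{dist}(M_la_l,W_l(w))>1/2\quad\text{for all }l\ge j.$$

Consider a gate client that runs local steps from a safe point. Its quadratic part keeps the blocks spanning $W_l(w)$ inside $W_l(w)$. By induction, every $\psi_l$ with $l\ge j$ vanishes near every rescaled iterate. The client's answers are therefore unchanged if $\Psi_K$ is replaced by $\Psi_{j'}$ for any $j'\ge j$.

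Define an *ideal execution* in which the gate clients use $\Psi_j$ during phase $j$. If all its broadcasts are safe, it coincides with the real execution, and the output violates (6). It remains to show that this happens with probability at least $9/10$. We fix the server's randomness.

*Concentration.* Put $\xi=1/(2m+2)$, with $m=1$ in the parallel case and $k=1$ in the series case. Assume $D\ge4U$. Let $v$ be a uniform unit vector in a subspace of dimension at least $D/2$. For any fixed subspace $W$ of dimension at most $2U$, the spherical cap bound applied to an orthonormal basis of $W$ gives

$$\Pr(\|\Pi_Wv\|>\xi)\le\pi_0:=4Ue^{-D\xi^2/(8U)}. \tag{7}$$

*Future stages.* The ideal history before phase $l$ and all the matrices are jointly independent of $a_l$. Apply (7) to $M_l^\top W_l(w)$. Except with probability $\pi_0$, a given broadcast before phase $l$ has $\operatorname{dist}(M_la_l,W_l(w))\ge\sqrt3/2$.

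*The current stage.* Fix $Q=Q_{j,i}$, and condition on all other matrices and all the $a_l$. By Lemma 1, the ideal execution through phase $j$ accesses $Q$ only by two matrix-vector products per upload. At any stopping time, the answers fix $Q$ on a subspace $S$ of dimension at most $2U$. By Haar invariance, $Q$ is conditionally a uniform isometry from $S^\perp$ onto $(QS)^\perp$. Suppose that a unit vector $b$ and a subspace $W$ of dimension at most $2U$ are determined at that time. Splitting $b$ along $S$ and applying (7) gives, except with probability $\pi_0$,

$$\|\Pi_WQb\|\le\|\Pi_Sb\|+\xi. \tag{8}$$

Moreover, if $S$ is taken at the start of phase $j$, then without the conditioning it is independent of $a_j$. Hence $\|\Pi_Sa_j\|\le\xi$ except with probability $\pi_0$.

In the parallel case, stop at the start of phase $j$. All broadcasts of that phase that precede the first upload by group $i$ are then determined. For each of them, (8) gives $|\langle x_j^i,Q_{j,i}a_j\rangle|\le\|x_j^i\|/2$. At any broadcast, at least $k/2$ groups have not yet uploaded in the phase. Summing over these groups gives

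$$\operatorname{dist}(M_ja_j,W_j(w))^2\ge\frac k2\cdot\frac3{4k}>\frac14.$$

In the series case, let $b_0=a_j$ and $b_i=Q_{j,i}b_{i-1}$. Let $S_i$ be the subspace on which $Q_{j,i}$ is fixed after $i-1$ upload rounds of phase $j$, or at termination if that comes first. Under the conditioning for $Q_{j,i}$, the broadcasts and requests through the $i$-th upload round are determined at that time. So is $S_{i+1}$, for $i<m$. By (8) and induction, $\|\Pi_{S_i}b_{i-1}\|\le i\xi$. One more use of (8) gives $\|\Pi_{W_j(w)}b_m\|\le(m+1)\xi=1/2$ for each broadcast of the phase. Since $b_m=M_ja_j$, the required distance is at least $\sqrt3/2$.

We have used (7) at most $O(TK(k+m))$ times. A choice $D=O(m^2U\log(TUKkm))$ makes the total failure probability at most $1/10$. The construction has dimension $O(K(k+m)D)$. Adding unused coordinates covers every $d$ in (2). □

**Remark 2.** *The gradients of these losses are not bounded on all of $\mathbb R^d$. In Theorem 1, the proof of Lemma 2 places every successful point in a ball of radius $O(s\sqrt K)$ about the origin. On that ball, the bounded-gradient assumption of [1] holds with squared bound $O(\sqrt k\,\rho\Delta)$.*

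## III. Attaining the Bound with One-Step Reports

We now take $L=1$, so that $G_n=\|\nabla f_n\|^2$. We show that one upload round at $w$ lets the server estimate $\nabla f_n(x)$ with error about $12\rho\|x-w\|$. Reusing the gradient at $w$ would guarantee only $\beta\|x-w\|$.

Fix a client $n$, a point $w$, and a radius $R$. Define

$$H=\frac1{8\rho},\qquad J=\Big\lceil\log_{9/8}\frac\beta\rho\Big\rceil,\qquad\tau_j=(8/9)^jH,$$

so that $1/(9\beta)\le\tau_J\le1/(8\beta)$. Let $\Gamma=2+d+\beta+1/\rho+R+\|\nabla f_n(w)\|$, and let $\delta>0$ be a small tolerance. The notation $O^*(\cdot)$ hides a fixed power of $\Gamma$, independent of $\delta$. "Polynomial" means polynomial in $\Gamma/\delta$.

### A. Optimization Formulation

Let $\tilde f$ be the average of $f_n$ over balls of radius $\delta$. Write $g=\nabla\tilde f$, $A=\nabla^2\tilde f$, and $V=\|g\|^2/2$. Then $-\rho I\preceq A\preceq\beta I$, $\|g-\nabla f_n\|\le\beta\delta$, and $A$ is $(\beta d/\delta)$-Lipschitz.

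For $v$ uniform on the unit sphere, the divergence theorem shows, as in [15], that $\frac d{2\delta}\mathbb E[G_n(x+\delta v)v]$ is the ball average of $\nabla^2f_n\nabla f_n$. This average is within $\beta^2\delta$ of $A(x)g(x)=\nabla V(x)$. By Hoeffding's inequality, polynomially many reports estimate $\nabla V(x)$ within $O^*(\delta)$ whenever $\|x-w\|=O^*(1)$. The cost is logarithmic in the inverse failure probability. We work on the event that all such estimates are accurate.

For a piecewise linear path $\gamma:[0,\tau]\to\mathbb R^d$ with $\tau\in[\tau_J,H]$, define its *residual* $u=\dot\gamma+g(\gamma)$, and let $r(\gamma)=\|u\|_{L^2}$. The server considers

$$\textbf{P1:}\quad\underset{\gamma\text{ with given endpoints}}{\text{minimize}}\quad\mathcal S(\gamma)=\int_0^\tau\Big(\tfrac12\|\dot\gamma\|^2+V(\gamma)\Big)dt.$$

Expanding $\|u\|^2$ gives the classical energy identity for gradient flows [14]:

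$$\mathcal S(\gamma)=\tilde f(\gamma(0))-\tilde f(\gamma(\tau))+\tfrac12r(\gamma)^2. \tag{9}$$

Let $X_t$ be the flow of $-g$. Weak convexity and Grönwall's inequality give

$$\|\gamma(t)-X_t(\gamma(0))\|\le e^{1/8}\sqrt t\,\|u\|_{L^2[0,t]}. \tag{10}$$

They also give $\|g(X_t(x))\|\le e^{1/8}\|g(x)\|$ for $t\le H$.

All paths below start within $O^*(1)$ of $w$ and have $r=O^*(1)$. By (10), they stay in a ball of radius $O^*(1)$ and satisfy $\|\dot\gamma\|_{L^2}=O^*(1)$. On that ball, $\nabla V$ is bounded by $O^*(1)$ and is $O^*(1/\delta)$-Lipschitz.

### B. Path Subproblems and Solutions

Problem **P1** need not be convex, so we first find an approximately stationary path. The differential equation for the residual in the next proof is an inexact form of [10, Proposition 2.9(iv)].

**Lemma 3** (Relaxation)**.** *With polynomially many reports, the server can replace a path by one with the same endpoints and no larger $r$, such that the following holds. The new residual is within $O^*(\delta)$ in $L^2$ of an absolutely continuous $\bar u$ satisfying $\dot{\bar u}=A(\gamma)u$ and*

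$$\|\bar u(t)\|\le\frac{e^{1/8}\,r(\gamma)}{\sqrt{\tau-t}}+O^*(\delta),\qquad0\le t\le\tau/2. \tag{11}$$

*The server also obtains $g(\gamma(0))-\bar u(0)$ within $O^*(\delta)$.*

*Proof.* Put

$$I(t)=\int_0^t\nabla V(\gamma),\qquad b=\frac1\tau\int_0^\tau(I-\dot\gamma),\qquad e=\dot\gamma+b-I.$$

Regard $\mathcal S$ as a function of $\dot\gamma\in L^2$ with fixed mean. Integration by parts shows that its gradient is $e$. This gradient is $\Lambda$-Lipschitz within unit distance of the paths considered, for some $\Lambda=O^*(1/\delta)$.

Riemann sums of mesh $\delta^4$ estimate $I$ uniformly within $O^*(\delta)$, because $\gamma$ is $\frac12$-Hölder with constant $O^*(1)$. They give an estimate of $b$ and a mean-zero step function $\hat e$ with $\|\hat e-e\|_{L^2}\le\delta'$, where $\delta\le\delta'=O^*(\delta)$.

While $\|\hat e\|_{L^2}>4\delta'$, replace $\dot\gamma$ by $\dot\gamma-\hat e/\Lambda$. We take $\Lambda$ large enough that these steps have norm at most one. Each step lowers $\mathcal S\ge0$ by at least $4\delta'^2/\Lambda$, and it lowers $r$ by (9). After polynomially many steps, $\|e\|_{L^2}\le5\delta'$.

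Now let $\bar u=u-e=g(\gamma)-b+I$. Then $b=g(\gamma(0))-\bar u(0)$ and

$$\dot{\bar u}=A\dot\gamma+Ag=Au=A\bar u+Ae.$$

Hence $\frac d{dt}\|\bar u\|\ge-\rho\|\bar u\|-\beta\|e\|$. It follows that $\|\bar u(t)\|\le e^{1/8}\|\bar u(t')\|+O^*(\delta)$ for $t'\ge t$. Choosing $t'\in[t,\tau]$ to minimize $\|\bar u(t')\|$ gives (11). □

**Lemma 4** (Moving the start)**.** *Given a path $\gamma$ and a point $x$ within $O^*(1)$ of $w$, polynomially many reports yield a path $\gamma'$ from $x$, with the same duration and terminal point, such that*

$$r(\gamma')\le r(\gamma)+\frac{6\,\|x-\gamma(0)\|}{5\sqrt\tau}+O^*(\delta).$$

*Proof.* Divide $x-\gamma(0)$ into polynomially many equal increments $h$ with $\|h\|\le\delta^2$. For each increment, relax the current path and add $(1-t/\tau)h$ to it. By (9), the derivative of $r^2/2$ in this direction is

$$\Big\langle\frac1\tau\int_0^\tau(I-\dot\gamma)-g(\gamma(0)),\,h\Big\rangle=-\langle\bar u(0),h\rangle.$$

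The Taylor remainder is $O^*(1/\delta)\|h\|^2$. By (11), there is $\delta_1=O^*(\delta)$ such that

$$r_{\rm new}^2\le r^2+2e^{1/8}r\|h\|/\sqrt\tau+\delta_1\|h\|.$$

Since $e^{1/8}+1/20<6/5$, the quantity $\max\{r,10\delta_1\sqrt\tau\}$ grows by at most $6\|h\|/(5\sqrt\tau)$. Summing over the increments proves the claim. □

These lemmas give accurate gradients once the server has a path of duration $H$ with small residual. Relaxation alone does not guarantee such a path. We build it backward from a few local models, spaced geometrically toward the end of one local run.

**Lemma 5** (Local gradient estimates)**.** *Let $0<\zeta\le1$. After one upload round at $w$ in which client $n$ sends $J+1$ local models, the server can estimate $\nabla f_n(x)$ within $12\rho\|x-w\|+\zeta$ for any $x$ with $\|x-w\|\le R$. The number of reports per estimate is polynomial in $\Gamma/\zeta$.*

*Proof.* Put $c_0=w$. The client runs gradient descent from $w$ with step size at most $\delta\le1/\beta$. It uploads the models $c_1,\dots,c_J,c_*$ reached at times $H-\tau_1,\dots,H-\tau_J,H$, where time is the step size times the step count.

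A step of size $\eta'$ multiplies the gradient norm by at most $1+\eta'\rho$. The interpolated run therefore has residual $O^*(\delta)$. By (10), each uploaded model is within $O^*(\delta)$ of the corresponding point $X_t(w)$. For $j=J,\dots,0$, we construct a path $\sigma_j$ of duration $\tau_j$ from $c_j$ to $c_*$.

*The last segment.* Let $\tau=\tau_J$, and obtain $\sigma_J$ by relaxing the straight path from $c_J$ to $c_*$. We have

$$\int_0^\tau u=c_*-X_\tau(c_J)+\int_0^\tau\big[g(\sigma_J(t))-g(X_t(c_J))\big]dt.$$

By (10), the mean of $\bar u$ has norm at most $\frac65\beta\sqrt\tau\,r+O^*(\delta)$. Since $\dot{\bar u}=Au$, its oscillation is at most $\beta\sqrt\tau\,r$. Thus $r\le\frac{11}5\beta\tau r+O^*(\delta)$. As $\beta\tau\le1/8$, we obtain $r(\sigma_J)=O^*(\delta)$.

*Extension.* Let $\tau=\tau_{j+1}$, so that $\tau_j=9\tau/8$. Start with a straight segment of duration $\tau/8$ from $c_j$ to $c_{j+1}$, followed by $\sigma_{j+1}$. Repeat two operations:

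1. Relax the whole path $\gamma$, and keep its head on $[0,\tau/8]$.
2. Obtain a new tail by applying Lemma 4 to $\sigma_{j+1}$ with the starting point $\gamma(\tau/8)$.

Let $r$ be the residual norm before these operations. By (11), the head has residual norm at most $6r/(5\sqrt8)+O^*(\delta)\le0.43r+O^*(\delta)$. By (10),

$$\|\gamma(\tau/8)-c_{j+1}\|\le0.18\sqrt\tau\,r+O^*(\delta).$$

The new tail therefore has residual norm at most $r(\sigma_{j+1})+0.216r+O^*(\delta)$. Together,

$$r_{\rm new}\le\tfrac23r+r(\sigma_{j+1})+O^*(\delta). \tag{12}$$

After $O(\log(\Gamma/\delta))$ repetitions, we obtain $\sigma_j$ with $r(\sigma_j)\le3r(\sigma_{j+1})+O^*(\delta)$.

As long as $r(\sigma_{j+1})$ and the error terms are at most one, (12) keeps all intermediate paths within one fixed $O^*(1)$ bound. The hidden constants are then the same at every level. Since $3^J\le3(\beta/\rho)^{10}=O^*(1)$, this condition persists when $\delta$ is a small enough inverse power of $\Gamma$. We conclude that $r(\sigma_0)=O^*(\delta)$.

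*Estimation.* Move the start of $\sigma_0$ to $x$, and relax the resulting path. Lemmas 3 and 4 give an estimate of $\nabla f_n(x)$ with error at most

$$(6/5)^2\|x-w\|/H+O^*(\delta)\le12\rho\|x-w\|+O^*(\delta).$$

Taking $\delta=\zeta\,\Gamma^{-C}$ for a large universal $C$ completes the proof. □

### C. Training Algorithm

The server runs gradient descent on these estimates. It requests new uploads only after leaving a ball whose radius is set by $\rho$.

> **Algorithm 1: FL with Report-Based Gradient Estimates**
>
> **Input:** $\beta,\rho,\epsilon$. Set $R=\epsilon/(96\rho)$, $\zeta=\min\{1,\epsilon/8\}$, and $x=0$.
>
> 1. Set $w\leftarrow x$. Collect the uploads of Lemma 5 from all clients.
> 2. Using reports only, compute the estimates $\hat g_n$ at $x$. Set $\hat g=\sum_np_n\hat g_n$.
> 3. If $\|\hat g\|\le3\epsilon/4$, **return** $x$.
> 4. Set $x\leftarrow x-\hat g/(3\beta)$. Go to step 1 if $\|x-w\|>R$, and to step 2 otherwise.

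**Theorem 3.** *Suppose Assumptions 1–3 hold, $L=1$, and $\epsilon^2\le\rho\Delta$. For any weights $p_n$, with probability at least $9/10$, Algorithm 1 succeeds within*

$$1+256\rho\Delta/\epsilon^2$$

*upload rounds. In each of them, every client uploads $1+\lceil\log_{9/8}(\beta/\rho)\rceil$ local models. The number of reports is polynomial in $d$, $N$, $\beta$, $1/\rho$, $\Delta$, $1/\epsilon$, and $\max_n\|\nabla f_n(0)\|$.*

*Proof.* Lemma 5 gives $\|\hat g-\nabla f(x)\|\le\epsilon/4$, so any returned point is successful. If the algorithm takes a step to $x^+$, then $\langle\nabla f(x),\hat g\rangle\ge\frac23\|\hat g\|^2$. Smoothness gives

$$f(x)-f(x^+)\ge\frac{\|\hat g\|^2}{6\beta}\ge\frac{3\epsilon}8\|x^+-x\|.$$

There are thus at most $11\beta\Delta/\epsilon^2$ steps, of total length at most $8\Delta/(3\epsilon)$. Each return to step 1 uses more than $R$ of this length, which gives the bound on upload rounds.

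Every local gradient at an iterate has norm at most $\|\nabla f_n(0)\|+8\beta\Delta/(3\epsilon)$. Hence $\Gamma$ remains polynomially bounded. A union bound over the polynomially many estimates of $\nabla V$ gives the stated probability. □

## IV. Comparison with Benchmarks

The comparisons below are analytical. We take equal weights, $N\ge3$, small $\epsilon$, and large $d$. Algorithm 1 has $U$ independent of $d$ and $T$ polynomial in $d$, so it meets condition (2).

| Reports available | Lower bound on upload rounds | Upper bound |
|---|---|---|
| $L=1$ | $\Omega(\rho\Delta/\epsilon^2)$, Theorem 1 with $k=1$ | $O(\rho\Delta/\epsilon^2)$, Theorem 3 |
| $\eta\le1/\beta$ and $\eta L\ge\log_2(\beta/\rho)/\rho$ | $\Omega(\sqrt{\rho\beta}\,\Delta/\epsilon^2)$, Theorem 2 | $\tilde O(\sqrt{\rho\beta}\,\Delta/\epsilon^2)$ [13] |
| None | $\Omega(\sqrt{\rho\beta}\,\Delta/\epsilon^2)$, Theorem 2 | $\tilde O(\sqrt{\rho\beta}\,\Delta/\epsilon^2)$ [13] |

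- **Acceleration without reports.** For $\epsilon^2\le\rho\Delta$, the almost-convex method of [13] uses $\tilde O(\sqrt{\rho\beta}\Delta/\epsilon^2)$ full gradients, each costing one upload round. The second row follows from $(1+\eta\rho)^L\ge2^{\eta\rho L}$. The third follows because a report-free algorithm is admissible for every $(\eta,L)$.
- **Variance reduction.** For $\rho=\beta$, Theorem 1 with $k=\lfloor N/2\rfloor$ requires $\Omega(\sqrt N\beta\Delta/\epsilon^2)$ uploads. PAGE [8] succeeds with constant probability using $O(N+\sqrt N\beta\Delta/\epsilon^2)$ component gradients and no reports. On general smooth losses, the reports therefore save at most a constant factor in the worst case.
- **Joint sampling and power allocation in [1].** If channel gains and transmit powers are bounded, every upload occupies the channel for some time $t_{\min}>0$ or longer. No server in our model can then guarantee a total uplink time of smaller order than $t_{\min}\sqrt N\beta\Delta/\epsilon^2$ on smooth losses, whatever its sampling, power allocation, and aggregation rules.

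## V. Conclusion

For exact gradients, local-model uploads, and high dimension, one-step norm reports make the optimal number of upload rounds $\Theta(\rho\Delta/\epsilon^2)$. This number depends on negative curvature and not on smoothness. The advantage over report-free methods disappears when $\rho=\beta$. Up to logarithms, it also disappears when the report sums over a long local run.

Algorithm 1 uses heavy control traffic and does not cap the number of uploading clients. It identifies the limit of the cost model and is not meant as a practical protocol. The lower bounds use a fixed pair $(\eta,L)$ and have bounded gradients only on bounded sets. We leave open the optimal number of upload rounds for intermediate $L$. For $L=1$ and $\rho\ll\beta$, we also leave a gap in the total upload count, between the orders $\sqrt N\rho\Delta/\epsilon^2$ and $N\log(\beta/\rho)\,\rho\Delta/\epsilon^2$.
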